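# Beating the Quantum Lasserre Hierarchy with Product States for Local Hamiltonians with Positive Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Unique Games Conjecture, beating the integrality gap of a basic semidefinite program is NP-hard for every constraint satisfaction problem. We show that the analogous optimality principle for local Hamiltonians fails, unconditionally, at every constant level of the quantum Lasserre hierarchy and far beyond. For every $\rho\in(0,1)$ and $\varepsilon>0$ we construct a finite set of positive terms for which a classical polynomial-time algorithm finds a $\rho$-approximate product state on all instances, while level $\Omega(n)$ has integrality gap at most $\rho^2+\varepsilon$. Constant-factor separations also hold for 2-local terms on qudits and for $k$-local terms on qubits. In addition, the worst-case quality of product states cannot be computed from the terms, and neither can the best polynomial-time approximation ratio unless $\mathsf P=\mathsf{NP}$. The mechanism is monogamy of entanglement, which lets fixed terms control the geometry of the instance in which they are placed.

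## 1 Introduction

The approximability of classical constraint satisfaction problems (CSPs) has a uniform description. Fix a finite set of nonnegative payoff functions. Raghavendra [R08] proved that beating the integrality gap of a basic semidefinite program (SDP) is Unique-Games-hard. Raghavendra and Steurer [RS09] gave a rounding algorithm that attains this gap, and showed that the gap can be computed from the payoffs to any precision.

Parekh and Thompson [PT22] asked whether the Local Hamiltonian problem has a comparable theory. Their optimal $\frac12$-approximation for Quantum Max Cut by product states uses a monogamy inequality from the second level of the quantum Lasserre hierarchy [PNA10], whereas rounding the first level gives $0.498$ [GP19]. This suggests that the classical theorem might survive once the basic SDP is replaced by a high enough level. We show that it does not.

**Languages of positive terms.** A *language* is a finite set of positive semidefinite operators, each acting on a few qudits of a fixed dimension. An *instance* $H$ is any convex combination of these terms, placed on tuples of distinct sites. There is no restriction on degrees or geometry. We write $\nu_r(H)\ge\lambda_{\max}(H)$ for the bound given by level $r$ of the hierarchy. The *integrality gap* is the infimum of $\lambda_{\max}(H)/\nu_r(H)$.

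**Main result.**

**Theorem 1.** *For every $\rho\in(0,1)$ and $\varepsilon>0$ there are a language and a constant $c>0$ with the following properties.*

1. *A deterministic classical polynomial-time algorithm finds, for every instance $H$, a product state of energy at least $\rho\,\lambda_{\max}(H)$.*
2. *For infinitely many $n$, some instance on $n$ sites has $\nu_{\lfloor cn\rfloor}(H)\ge1$ and $\lambda_{\max}(H)\le\rho^2+\varepsilon$.*

So a polynomial-time algorithm can beat exponential-size levels of the hierarchy by any constant factor. No algorithm analyzed against the SDP value can match it, even one that outputs arbitrary entangled states. The separation persists in the two most studied settings.

**Theorem 2.** *There is a language of 2-local terms on qudits, and a language of $k$-local terms on qubits for some constant $k$, each with the following properties. It has a polynomial-time $\frac12$-approximation by product states, and for some $c>0$ its integrality gap at level $n^c$ is at most $\frac12-c$.*

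The computability part of the classical theory fails as well.

**Theorem 3.** *From a Turing machine $\mathcal M$ and a rational $\varepsilon>0$ one can compute a language with the following properties.*

1. *If $\mathcal M$ does not halt, the language has a polynomial-time $(1-\varepsilon)$-approximation by product states.*
2. *If $\mathcal M$ halts, it is NP-hard to distinguish $\lambda_{\max}(H)\ge1$ from $\lambda_{\max}(H)\le\varepsilon$. Moreover, some instance has $\lambda_{\max}(H)\geq 1$ while every product state has energy at most $\varepsilon$.*

Thus the worst-case ratio between product-state energy and $\lambda_{\max}$, which equals $\frac12$ for Quantum Max Cut [GK12], cannot be estimated from the terms in general.

**A monogamy bound for products of pairs.** For registers $a,b$ of dimension $N$, let $\Phi_{ab}$ project onto $N^{-1/2}\sum_i|ii\rangle$. For a matching $E$ on the registers, let $\Pi_E=\prod_{ab\in E}\Phi_{ab}$.

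**Lemma 1.** *If $w_E\ge0$ and $\sum_Ew_E\le1$, then*
$$\lambda_{\max}\Big(\sum_Ew_E\Pi_E\Big)\le\max_{M\text{ a matching}}\ \sum_{E\subseteq M}w_E+\frac1N .$$

**Relation to earlier work.** Known lower bounds do not give such a separation. Linear-level gaps for classical languages [G01, S08] come with matching hardness by [R08]. For Quantum Max Cut there are hardness results [HNP+23, P25, H26], but to our knowledge no language was known on which an algorithm beats every constant level.

We build on several ideas from elsewhere.

- Matching bounds for sums of single-pair projectors appear in [JKK+24, APS25, BBKL26]. Our proof of Lemma 1 uses the standard valence-bond calculus [S88, BS06].
- Linear equations on an expanding complex can defeat the classical hierarchy although linear algebra refutes them. This is due to Dinur, Filmus, Harsha and Tulsiani [DFHT21] and Hopkins and Lin [HL22]. We use the square complexes and local-minimality arguments of [DEL+22, PK22, LZ22, DHLV23], adapted to complexes with defects.
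- Our expander decomposition is an algorithmic version of a theorem of Kun [K16].
- Theorem 3 starts from the undecidability of subgroup tests [BCLV24, BCV25].

These classical results concern structured instances. The main new step is an algorithm that needs no promise on the instance.

**Open questions.** Our terms are engineered and their constants are large. Is some fixed level optimal for 2-local terms on qubits, and in particular for Quantum Max Cut? Can the pair $(\rho,\rho^2)$ in Theorem 1 be widened to $(1-\varepsilon,\varepsilon)$?

## 2 Preliminaries

Terms have algebraic entries and instances have rational weights. A site is a tensor product of *registers*. A register is *classical* if every term is block diagonal in its standard basis.

### 2.1 Graphs and Patches

Let $F$ be a finitely generated free group, $S$ the set of its generators and their inverses, and $B_r$ the set of elements of length at most $r$. A *graph* is a finite set $V$ with a right action of $F$ and an *input* $z:V\to\Sigma$, where $\Sigma$ is a finite alphabet. The neighbors of $v$ are the $vs$ with $s\in S$, and its $r$-ball is $vB_r$. If the generators act only by partial injections, for instance on a subset of a graph, we *complete* by extending them arbitrarily to permutations.

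A *walk* is a sequence of steps, each taken from the list consisting of $S$ and $|S|$ copies of the identity. It acts through the product of its steps. Let $P$ be the transition matrix of a uniformly random step and $L=I-P$, so that $0\preceq P\preceq I$. Put
$$e(X,Y)=\langle1_X,P1_Y\rangle,\qquad\partial X=e(X,V\setminus X),\qquad\|\nabla f\|=\tfrac12\sum_{u,v}P(u,v)|f(u)-f(v)|.$$
With $b_r=2|S||B_r|$, we have
$$\#\{v\in X:vB_r\not\subseteq X\}\le b_r\,\partial X,\tag{1}$$
$$\|\nabla f\|=\int_0^\infty\partial\{f>a\}\,da\qquad(f\ge0),\tag{2}$$
$$\|\nabla(P^t1_X-\theta)_+\|\le|X|/\sqrt{\theta t}\qquad(\theta>0).\tag{3}$$
The first two follow from the definitions. For (3), the function $f=P^t1_X$ satisfies $\langle f,Lf\rangle\le|X|/t$, since $x^{2t}(1-x)\le1/t$ on $[0,1]$. It exceeds $\theta$ on at most $|X|/\theta$ vertices. Now apply Cauchy–Schwarz over the edges meeting those vertices.

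For $K\subseteq V$, define $L_K$ by $\langle f,L_Kf\rangle=\frac12\sum_{u,v\in K}P(u,v)(f(u)-f(v))^2$. We call $K$ a *$\gamma$-expander* if $L_K\succeq\gamma I$ on the functions of mean zero. Singletons qualify, and completing $K$ preserves the property.

Given a quotient $\Lambda$ of $F$, a vertex $v$ is *$r$-flat* if $vg=v$ for every $g\in B_r$ that is trivial in $\Lambda$. A *labeling* is a map $y:V\to\Xi$ to a finite alphabet. A function of $(y,v)$ has *radius $r$* if it depends only on $(z(vg),y(vg))_{g\in B_r}$.

The *$r$-patch* of a graph $G$ with *root* $v$ is the map $G_v^r:g\mapsto(vg,z(vg))$ on $B_r$. A *patch* is a map that arises this way from some graph. There are finitely many $r$-patches up to renaming vertices. We call the elements of $B_r$ *positions*, and also write $\tau(g)$ for the vertex at position $g$ of a patch $\tau$. A patch is *flat* if positions with the same image in $\Lambda$ carry the same vertex.

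### 2.2 Quantum Lasserre Hierarchy

An operator has *degree $r$* if it is a sum of operators on at most $r$ sites each. The value $\nu_r(H)$ is the maximum of $\mathcal E(H)$ over linear functionals with $\mathcal E(I)=1$ and $\mathcal E(Q^\dagger Q)\ge0$ for all $Q$ of degree $r$.

A classical *pseudo-expectation* $\widetilde{\mathbb E}$ of degree $D$ is a normalized linear functional on polynomials of degree $D$ in bits $\xi$ that is nonnegative on squares. On any $D/2$ bits it is a true expectation. It *satisfies* a constraint if the indicator of violation has value $0$. Pseudo-expectations on disjoint sets of bits can be multiplied.

A *pseudo-state* of degree $D$ consists of such an $\widetilde{\mathbb E}$, a unit vector $\psi$, and a unitary $U(\xi)=\bigotimes_jU_j(\xi)$. Each factor acts on $O(1)$ sites and depends on $O(1)$ bits. The *energy* of the pseudo-state is $\mathcal E(H)=\widetilde{\mathbb E}\langle\psi|U^\dagger HU|\psi\rangle$.

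**Lemma 2.** *This functional is feasible for some level $r=\Omega(D)$.*

*Proof.* If $Q$ has degree $r$, the entries of $U^\dagger QU$ are polynomials of degree $O(r)$ in $\xi$. Hence $\mathcal E(Q^\dagger Q)=\widetilde{\mathbb E}\|U^\dagger QU\psi\|^2\ge0$. ∎

## 3 Algorithm and Analysis Overview

### 3.1 Technical Overview

Each of our terms describes a patch and asks for a maximally entangled pair along each of its edges. By Lemma 1, the terms that a state can satisfy are essentially the patches of one hidden graph. A classical language cannot enforce this, because any number of constraints can read the same variable.

We allow only patches that are flat for the group
$$\Lambda=\mathrm{SL}_3(\mathbb Z)\times\mathrm{SL}_3(\mathbb Z).$$
Here $S=S_1\sqcup S_2$, and $S_i$ maps to the twelve elementary matrices of the $i$th factor. Flat graphs break into expanders.

**Fact 1** (Appendix A). *For a quotient of $F$ with property (T) there is $\gamma>0$ such that the following holds. For every $\eta>0$ there are $r_*\geq 1$ and a polynomial-time algorithm that partitions any graph into $\gamma$-expanders, so that at most $\eta|V|$ of the $r_*$-flat vertices have a neighbor in another part.*

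We fix one sufficiently small $\gamma$ that works for $\Lambda$ and for both factors. On flat expanders there is a problem that Gaussian elimination solves robustly and the hierarchy does not.

**Fact 2** (Appendix B). *There are alphabets $\Sigma,\Xi$, constants $\delta,\zeta>0$ and $r_0$, a pass/fail test of radius $r_0$, and payoffs $\varphi_0,\varphi_1,\varphi_2$ of radius $r_0$ with values in $[-1,1]$, such that:*

*(a) Suppose a graph is a $\gamma$-expander and, under some labeling, all but a $\zeta$ fraction of its vertices are $r_0$-flat and pass the test. Then a polynomial-time algorithm finds a labeling $y$ with $\mathbb E_v\varphi_i(y,v)\ge\delta$ for some $i$.*

*(b) For infinitely many $n$ there is a $\gamma$-expander on $n$ vertices, on which the action factors through $\Lambda$, with $\mathbb E_v\varphi_i(y,v)\le0$ for all $y$ and $i$. Yet there is a labeling $x(\xi)$, each label depending on $O(1)$ bits, and a pseudo-expectation of degree $\Omega(n)$ that satisfies the test at every vertex.*

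Three obstacles remain.

- The weights on the hidden graph may be very uneven. We add a guessing game that pays for the uneven part.
- The hidden graph may carry only a small fraction of the weight. We list-decode it and store the candidate solutions in separate layers.
- A product state cannot satisfy the entanglement tests. So we first build two operators for each patch: a strong one $p$, which bounds the optimum, and a weak one $q$, which the algorithm satisfies. A hard classical CSP then merges them into one positive term.

### 3.2 The Terms

The constants $\theta,J,t,\eta,r_1,T,N$ are chosen in Section 4. Both $1/\theta$ and $J$ are powers of two, $2^T\ge1/\theta$, and $r_1\ge t+r_0$. Let $R=T+r_1$, and let $\mathcal W$ be the set of walks of length $T$.

Each site $v$ has a quantum register $(v,s)$ of dimension $N$ for every $s\in S$. Its classical registers hold:

- an input $z(v)\in\Sigma$ and a label $x(v)\in\Xi$;
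- labels $y^1(v),\dots,y^J(v)\in\Xi$, one for each *layer*;
- a *guess* $Z(v)\subseteq\mathcal W$ of size $\theta|\mathcal W|$.

In a graph, call $v$ *happy* if $\big(P^t\varphi_i(y^j,\cdot)\big)(v)\ge\delta/2$ for some $i,j$. This condition has radius $t+r_0$. It can therefore be evaluated at any position $g\in B_T$ of an $R$-patch, using the inputs written in the patch.

Let $\tau$ be a flat $R$-patch whose vertices are sites. Let $\Pi_\tau$ be the projector $\Pi_E$ for the matching that pairs $(\tau(g),s)$ with $(\tau(gs),s^{-1})$ whenever $g,gs\in B_R$. Say that $x$ *accepts* $\tau$ if it passes the test at every position in $B_T$. Define
$$p_\tau=\Pi_\tau\otimes\mathbf 1[\text{the registers }z\text{ agree with }\tau,\text{ and }x\text{ accepts }\tau],$$
$$q_\tau=\Pr_{g\in\mathcal W}[\,g\in Z(\tau(g)),\text{ or position }g\text{ is happy}\,].$$
Both operators lie between $0$ and $I$, and $q_\tau$ is diagonal.

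For a distribution $w$ on flat $R$-patches over the sites $[n]$, put $H_p=\sum w_\tau p_\tau$ and $H_q=\sum w_\tau q_\tau$. Let $\operatorname{val}(w)$ be the maximum, over graphs $G$ on $[n]$ and labelings $x$, of the total weight of the patches $G_v^R$ accepted by $x$.

### 3.3 The Approximation Algorithm

> **Algorithm 1.** *Input:* a distribution $w$ on flat $R$-patches.
>
> 1. Compute the distribution $\omega$ of the $r_1$-patch $h\mapsto\tau(gh)$, for $\tau\sim w$ and uniform $g\in\mathcal W$. Let $\omega(v)$ be the total weight of patches with root $v$.
> 2. For each *scale* $a\in\{1,\frac12,\frac14,\dots\}$, take the $n_a$ patches with $\omega(\pi)\ge a$. Choose $r\in[1,r_1]$ such that they have at most $n_a/r_1$ more distinct restrictions to $B_r$ than to $B_{r-1}$. Form a graph $\widehat G_a$ whose vertices are those restrictions to $B_r$ that agree with no other one on $B_{r-1}$. Give each vertex the input of its root. Put $\pi s=\pi'$ if $\pi(sg)=\pi'(g)$ whenever $g,sg\in B_r$, and complete.
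> 3. Partition each $\widehat G_a$ using Fact 1 with parameter $\eta$. Complete each part $K$ and run the algorithm of Fact 2 to get a labeling $y_K$, arbitrary if that algorithm fails.
> 4. Give the parts, over all scales, pairwise independent uniform layers $j(K)\in[J]$. A vertex of $\widehat G_a$ with root $v$ is *eligible* if $a\ge\omega(v)/\sqrt J$. Each eligible $\pi\in K$ writes $y_K(\pi)$ into $y^{j(K)}(v)$. Resolve conflicts and unwritten entries arbitrarily.
> 5. Choose the guesses to maximize $H_q$. Set all other registers to arbitrary basis states and output the result.

In Step 2, a suitable $r$ exists because the number of restrictions is nondecreasing in $r$ and at most $n_a$. At most $2n_a/r_1$ restrictions are discarded. The rule for $\pi s$ defines a partial injection, since each of $\pi,\pi'$ determines the other on $B_{r-1}$.

Only $O(n)$ scales contain an eligible vertex, and the others can be skipped. In Step 5 the objective is a sum of functions of single sites. So the algorithm runs in polynomial time. We make it deterministic by trying every point of a pairwise independent sample space.

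**Organization.** Section 4 proves Theorem 1 from Facts 1 and 2, which are proved in Appendices A and B. Appendices C and D prove Theorems 2 and 3. Appendix E states the results we quote.

## 4 Product-State Approximation Beyond the Hierarchy

Most of the work is in the following statement.

**Proposition 1.** *For every $\varepsilon>0$ the constants can be chosen so that:*

*(a) For every $w$, we have $\lambda_{\max}(H_p)\le\operatorname{val}(w)+\varepsilon/2$, and Algorithm 1 outputs a basis state with $H_q$-energy at least $\operatorname{val}(w)-\varepsilon/2$.*

*(b) If $w$ is uniform on the $R$-patches of a large graph from Fact 2(b), then $\lambda_{\max}(H_q)\le\varepsilon$, and some pseudo-state of degree $\Omega(n)$ has $H_p$-energy $1$.*

### 4.1 Monogamy of Entanglement

*Proof of Lemma 1.* Let $H=\sum w_E\Pi_E$, and let $\mu$ be the maximum in the statement. Give each register an ancillary twin. For a perfect matching $M$ on all registers and twins, let $|M\rangle$ be the product of maximally entangled states along $M$.

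If $ab\in M$, then $\Phi_{ab}|M\rangle=|M\rangle$. If instead $aa',bb'\in M$, a direct computation gives $\Phi_{ab}|M\rangle=N^{-1}|M'\rangle$, where $M'$ replaces these two pairs by $ab$ and $a'b'$. So $\Pi_E$ fixes $|M\rangle$ when $E\subseteq M$. Otherwise, applying a factor from $E\setminus M$ first, we see that it maps $|M\rangle$ to a matching state times a coefficient in $[0,1/N]$.

Thus $H|M\rangle$ is a nonnegative combination of matching states with coefficient sum at most $\mu+1/N$. By induction, $\|H^j|M\rangle\|\le(\mu+1/N)^j$. When $M$ pairs each register with its twin, $\|H^j|M\rangle\|^2$ is the normalized trace of $H^{2j}$. Let $j\to\infty$. ∎

### 4.2 Removing Uneven Weights

The guesses collect all the weight except for a nearly invariant remainder.

**Lemma 3.** *Let $\mu\ge0$ be a function on a graph with total mass at most $1$. There are sets $Z(v)\subseteq\mathcal W$ of density $\theta$ such that*
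$$m(v)=\mathbb E_{g\in\mathcal W}\big[\mu(vg^{-1})\,\mathbf 1[g\notin Z(v)]\big]$$
*satisfies $\|\nabla m\|\le1/\sqrt{\theta T}$.*

*Proof.* Let $Z(v)$ consist of the walks with the largest values of $\mu(vg^{-1})$. Put $X_a=\{\mu>a\}$. The fraction of walks with $vg^{-1}\in X_a$ and $g\notin Z(v)$ is $(P^T1_{X_a}(v)-\theta)_+$. Hence $m=\int_0^\infty(P^T1_{X_a}-\theta)_+\,da$. Apply (3) and $\int|X_a|\,da\le1$. ∎

### 4.3 Performance of the Algorithm

**Lemma 4.** *Given $\varepsilon$, there are $J,t,\eta,r_1,C$, independent of $T$, with $24J(1-\gamma)^{2t}\le\varepsilon\delta^2$ and the following property. Let $G$ be a graph on $[n]$ with a labeling $x$. Let $0\le m(v)\le\omega(G_v^{r_1})$, where $m$ is supported on vertices that are $r_1$-flat and pass the test. Then after Step 4, the expected $m$-mass of the unhappy vertices of $G$ is at most $\varepsilon/4+C\|\nabla m\|$.*

*Proof.* In this proof $O(\cdot)$ hides only $\gamma$, $|S|$ and the constants of Fact 2. We use one more small parameter $\beta$.

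*Splitting into scales.* For $c\in[1,2]$, the sets $Y_a=\{v:ca<m(v)\le2ca\}$ partition the support of $m$. We have $\partial Y_a\le\partial\{m>ca\}+\partial\{m>2ca\}$. Averaging over $c$ and using (2), we can fix $c$ with
$$\sum_aa\,\partial Y_a\le2\|\nabla m\|.\qquad\text{Also}\qquad\sum_aa|Y_a|\le1,\qquad\sum_aa\,n_a\le2.\tag{4}$$

*Locating the hidden graph.* Fix $a$ and write $Y=Y_a$. For $v\in Y$, the patch $G_v^{r_1}$ is one of the $n_a$ patches of Step 2. Let $Y'$ be the set of $v\in Y$ for which $G_v^r$ is a vertex of $\widehat G_a$, and identify $v$ with that vertex. Then $|Y\setminus Y'|\le2n_a/r_1$. If $v$ and its $G$-neighbor $vs$ lie in $Y'$, then $vs$ is also the $s$-neighbor of $v$ in $\widehat G_a$.

Call $v\in Y$ *faithful* if $v$ and all its $G$-neighbors lie in $Y'$ and in the same part. Take $r_1\ge r_*$. A vertex whose $r_*$-ball in $G$ lies in $Y'$ is then $r_*$-flat in $\widehat G_a$. By (1) and Fact 1, the number $u$ of unfaithful vertices of $Y$ satisfies
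$$u\le\frac{2n_a}{r_1}+b_{r_*}\Big(\partial Y+\frac{2n_a}{r_1}\Big)+\eta n_a\le2\eta n_a+b_{r_*}\partial Y,\tag{5}$$
once $r_1$ is large in terms of $\eta$.

Call a part $K$ *good* if $K'=K\cap Y'$ is nonempty and at most $\beta|K'|$ of its vertices are unfaithful. At most $u/\beta$ vertices of $Y$ lie outside good parts.

*Solving a good part.* Let $K$ be good. Only unfaithful vertices of $K'$ have neighbors in $K\setminus K'$, so expansion gives
$$\gamma\,|K'|\,|K\setminus K'|/|K|\le\beta|K'|.$$
Hence $|K\setminus K'|\le\beta|K|/\gamma$, and $|K|\le2|K'|$ if $\beta\le\gamma/2$.

Call $v\in K$ *deep* if its $(t+r_0)$-ball in the completed graph $K$ consists of faithful vertices. At most $\beta'|K|$ vertices are not deep, where $\beta'=2\beta|B_{t+r_0}|/\gamma$. A deep vertex has the same $(t+r_0)$-patch in $K$ as in $G$. In particular, in $K$ it is $r_0$-flat and passes the test under $x$, extended arbitrarily to $K\setminus K'$.

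If $\beta'\le\zeta$, Fact 2(a) gives an $i$ such that $f=\varphi_i(y_K,\cdot)$ has mean at least $\delta$ on $K$. By expansion and Chebyshev's inequality, $P^tf\ge3\delta/4$ outside $O((1-\gamma)^{2t}|K|)$ vertices.

*Writing the solution.* Let $E_K=\{v\in K':y^{j(K)}(v)\ne y_K(v)\}$. Replacing $y_K$ by $y^{j(K)}$ on $K'$ changes $f$, and hence $P^tf$, by $O(|E_K|)$ in $\ell_1$ norm. So $P^tf$ drops by more than $\delta/4$ at only $O(|E_K|)$ vertices. All remaining deep vertices are happy in $G$.

A vertex $v\in K'$ can lie in $E_K$ for three reasons.

- It is not eligible.
- Another vertex of $K$ has root $v$. That vertex lies in $K\setminus K'$, so this affects at most $\beta'|K|$ vertices.
- An eligible vertex with root $v$ in another part, at any scale, uses the same layer. Scale $a'$ has at most $\omega(v)/a'$ vertices with root $v$, so at most $2\sqrt J$ are eligible in total. This event has probability at most $2/\sqrt J$.

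*Summing up.* The expected number of unhappy vertices in $Y_a$ is at most
$$\frac u\beta+O\big(\beta'+(1-\gamma)^{2t}+J^{-1/2}\big)|Y_a|+O\big(\#\{v\in Y_a:a<\omega(v)/\sqrt J\}\big).$$
Each has mass at most $4a$. The sets $Y_a$ are disjoint, so the last term contributes $O(\sum_v\omega(v)/\sqrt J)=O(J^{-1/2})$ over all scales. By (4) and (5), the total expected mass is
$$O\big(J^{-1/2}+(1-\gamma)^{2t}+\beta'+\eta/\beta\big)+O(b_{r_*}/\beta)\,\|\nabla m\|.$$
Choose $J,t,\beta,\eta,r_1$ in this order. ∎

*Proof of Proposition 1.* Take $\theta\le\varepsilon/2$, $N\ge2/\varepsilon$, and the constants of Lemma 4. Then take $T$ with $C/\sqrt{\theta T}\le\varepsilon/4$.

(a) Fix the classical registers and apply Lemma 1. In any matching, the pairs of the form $\{(v,s),(v',s^{-1})\}$ define partial injections $vs=v'$. Complete them, and take the inputs from the registers $z$. Every patch counted by Lemma 1 is an accepted patch of this graph. This proves the bound on $\lambda_{\max}(H_p)$.

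Now let $G,x$ attain $\operatorname{val}(w)$. Let $\mu(v)$ be the weight of $G_v^R$ if $x$ accepts it, and $0$ otherwise. Take $Z$ and $m$ from Lemma 3. If $\mu(v)>0$ and $g\in\mathcal W$, then $vg$ is $r_1$-flat and passes the test, and Step 1 turns $(G_v^R,g)$ into $G_{vg}^{r_1}$. So $m$ satisfies the hypotheses of Lemma 4.

With the guesses $Z$, the energy of $H_q$ is at least
$$\sum_v\mu(v)\Pr_g[\,g\in Z(vg)\text{ or }vg\text{ is happy}\,]=\operatorname{val}(w)-\sum_{v\text{ unhappy}}m(v).$$
In expectation this is at least $\operatorname{val}(w)-\varepsilon/2$. The algorithm does not know $Z$, but Step 5 does at least as well.

(b) For uniform $v$ and $g$, the vertex $vg$ is uniform and independent of $g$. So any guesses succeed with probability $\theta$. Each of the $3J$ functions $\varphi_i(y^j,\cdot)$ has mean at most $0$. By expansion and Chebyshev's inequality, the fraction of happy vertices is at most $12J(1-\gamma)^{2t}/\delta^2\le\varepsilon/2$. Hence $\lambda_{\max}(H_q)\le\varepsilon$.

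For the pseudo-state, let $\psi$ hold the true inputs and a maximally entangled pair on each $\{(v,s),(vs,s^{-1})\}$. Let $U(\xi)$ write the labels $x(\xi)$. The value of each $p_\tau$ is the indicator that $O(1)$ tests pass, and this has pseudo-expectation $1$. ∎

### 4.4 From Two Operators to One

Consider a finite list of couples $(h_0,h_1)$ of local operators with $0\preceq h_0\preceq h_1$. A weighted placement of couples gives two Hamiltonians $H_0\preceq H_1$.

**Lemma 5.** *For every such list and every $\varepsilon>0$ there is a language, of the same local dimension, with the following properties.*

1. *From any instance $H$ one can read off a placement with $H_0\preceq H\preceq H_1$.*
2. *Any placement on $n$ sites, for $n$ large, gives an instance $H$ on $O(n)$ sites with $\lambda_{\max}(H)\le\lambda_{\max}(H_0)+\varepsilon$. A pseudo-state of degree $\Omega(n)$ for $H_1$ gives one for $H$ with the same energy.*

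*Proof.* Let $\chi$ range over the diagonal projectors that check a conjunction of $\ell$ disjoint 3-clauses on $3\ell$ further sites, reading $|0\rangle$ as false and other basis states as true. The terms are
$$\chi\otimes h_1+(I-\chi)\otimes h_0.$$
Each lies between $h_0$ and $h_1$, which gives the first claim.

For the second, take $\ell$ disjoint copies of the formula of Lemma 8(b) on new sites. Draw one clause from each copy, independently of each other and of the placement. Then $H=H_0+\bar\chi\otimes(H_1-H_0)$, where $\bar\chi=\mathbb E\chi\preceq s_0^\ell I$. Take $\ell$ large. The pseudo-expectation of the formula gives $\bar\chi$ the value $1$, and we multiply it with the given one. ∎

*Proof of Theorem 1.* Take a rational $\rho'\in(\rho,1)$ and $\varepsilon'>0$ with $\rho'-\varepsilon'\ge\rho$ and $\rho'^2+2\varepsilon'\le\rho^2+\varepsilon$. Apply Proposition 1 and Lemma 5 with parameter $\varepsilon'$ to the couples
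$$h_1=\rho'I+(1-\rho')p_\tau,\qquad h_0=\rho'\big(\rho'I+(1-\rho')q_\tau\big).$$
They satisfy $0\preceq h_0\preceq\rho'I\preceq h_1$.

On any instance, Algorithm 1 finds a basis state whose $H_0$-energy, and hence $H$-energy, is at least $\rho'(\lambda_{\max}(H_1)-\varepsilon')$. Since $\lambda_{\max}(H_1)\ge\rho'$, this is at least $(\rho'-\varepsilon')\lambda_{\max}(H_1)\ge\rho\,\lambda_{\max}(H)$.

The placements of Proposition 1(b) give instances with $\lambda_{\max}(H)\le\rho'^2+2\varepsilon'$ and a pseudo-state of energy $1$. Lemma 2 completes the proof. ∎

## References

- [APS25] A. Apte, O. Parekh, J. Sud. Conjectured bounds for 2-local Hamiltonians via token graphs. arXiv:2506.03441.
- [BBKL26] A. Bakshi, A. Basu, P. Kothari, A. Li. Sharp bounds on the eigenvalues of Kikuchi graphs and applications to Quantum Max Cut. arXiv:2605.14994.
- [BCLV24] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.
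- [BCV25] L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.
- [BHV08] B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge, 2008.
- [BS06] K. Beach, A. Sandvik. Some formal results for the valence bond basis. *Nucl. Phys. B* 750, 2006.
- [DEL+22] I. Dinur, S. Evra, R. Livne, A. Lubotzky, S. Mozes. Locally testable codes with constant rate, distance, and locality. STOC 2022.
- [DFHT21] I. Dinur, Y. Filmus, P. Harsha, M. Tulsiani. Explicit SoS lower bounds from high-dimensional expanders. ITCS 2021.
- [DHLV23] I. Dinur, M.-H. Hsieh, T.-C. Lin, T. Vidick. Good quantum LDPC codes with linear time decoders. STOC 2023.
- [F98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.
- [G01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.
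- [GK12] S. Gharibian, J. Kempe. Approximation algorithms for QMA-complete problems. *SIAM J. Comput.* 41, 2012.
- [GP19] S. Gharibian, O. Parekh. Almost optimal classical approximation algorithms for a quantum generalization of Max-Cut. APPROX 2019.
- [H26] S. Heilman. Sharp hardness for MAX-3-CUT and Quantum MAX-CUT. arXiv:2608.00333.
- [HL22] M. Hopkins, T.-C. Lin. Explicit lower bounds against Ω(n)-rounds of sum-of-squares. FOCS 2022.
- [HNP+23] Y. Hwang, J. Neeman, O. Parekh, K. Thompson, J. Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. SODA 2023.
- [JKK+24] Z. Jorquera, A. Kolla, S. Kordonowy, J. S. Sandhu, S. Wayland. Monogamy of entanglement bounds and improved approximation algorithms for qudit Hamiltonians. arXiv:2410.15544.
- [K16] G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471.
- [KP22] G. Kalachev, P. Panteleev. Two-sided robustly testable codes. arXiv:2206.09973.
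- [LZ22] A. Leverrier, G. Zémor. Quantum Tanner codes. FOCS 2022.
- [P25] S. Piddock. Quantum Max-Cut is NP hard to approximate. arXiv:2510.07995.
- [PK22] P. Panteleev, G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. STOC 2022.
- [PNA10] S. Pironio, M. Navascués, A. Acín. Convergent relaxations of polynomial optimization problems with noncommuting variables. *SIAM J. Optim.* 20, 2010.
- [PT22] O. Parekh, K. Thompson. An optimal product-state approximation for 2-local quantum Hamiltonians with positive terms. arXiv:2206.08342.
- [R98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
- [R08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.
- [RS09] P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.
- [S88] B. Sutherland. Systems with resonating-valence-bond ground states: correlations and excitations. *Phys. Rev. B* 37, 1988.
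- [S08] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008.

## A Decomposing Flat Graphs into Expanders

We prove Fact 1. The step that improves a sparse cut follows Kun [K16]. The rest of the proof makes the decomposition efficient.

Let $\gamma_0$ be the gap of Lemma 7. Fix a positive rational $c_0\le\gamma_0/448$ and put $\gamma=c_0^2/4$. If $U$ is not a $\gamma$-expander, Cheeger's inequality gives in polynomial time a nonempty $X\subset U$ with
$$|X|\le|U|/2,\qquad e(X,U\setminus X)\le c_0|X|.\tag{6}$$
Fix a small $\eta'\le c_0$ and an integer $t\ge64/\eta'^2$.

**Improving a cut.** There is an $r$ such that every nonempty set $X$ of $r$-flat vertices, in any graph, satisfies
$$\|1_X-P^t1_X\|^2\le\partial X/\gamma_0+|X|/64.$$
Otherwise take counterexamples with $r\to\infty$. The positive definite functions $g\mapsto|X\cap Xg|/|X|$ have a pointwise limit along a subsequence. The limit equals $1$ on the kernel of the quotient map, so it comes from a unit vector in a unitary representation of the quotient. That vector violates $(I-P^t)^2\preceq L/\gamma_0$, which holds by Lemma 7.

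Suppose also that $\partial X\le7c_0|X|$. Then $\|1_X-P^t1_X\|^2\le|X|/32$. So every set $\{P^t1_X>a\}$ with $a\in[\frac14,\frac34]$ differs from $X$ in at most $|X|/2$ vertices. By (2) and (3), one such set $X'$ has
$$\partial X'\le4|X|/\sqrt t\le\eta'|X|/2.$$

**The procedure.** Let $W_j$ be the set of $(r+2j)$-flat vertices. All neighbors of $W_{j+1}$ lie in $W_j$. So some $j\le1/\eta'$ has $\partial W_j\le|W_j\setminus W_{j+1}|\le\eta'|V|$. Put $r_*=r+2\lceil1/\eta'\rceil$.

Make the vertices outside $W_j$ singletons and start with $U=W=W_j$. While $W$ is nonempty, we maintain a nonempty $U\subseteq W$ with $e(U,W\setminus U)\le\eta'|U|$. If $U$ is a $\gamma$-expander, make it a part, remove it from $W$, and reset $U=W$. Otherwise find $X$ as in (6) and use the first rule that applies.

1. If $e(X,W\setminus U)\ge2c_0|X|$, remove $X$ from $U$. This lowers $e(U,W\setminus U)$ by at least $c_0|X|$, so the invariant is kept.
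2. If $e(X,V\setminus W)\ge4c_0|X|$, make the vertices of $X$ singletons, remove them from $W$, and reset $U=W$.
3. Otherwise $\partial X\le7c_0|X|$. Replace $U$ by $X'\cap W$. This set has size between $|X|/2$ and $3|X|/2$, so it is smaller than $U$ and satisfies the invariant.

Each step shrinks $W$ or $U$, so there are $O(|V|^2)$ steps.

Removing an expander $U$ cuts edges of weight at most $\eta'|U|$ and raises $\partial W$ by at most that much. Rule 2 lowers $\partial W$ by at least $c_0|X|$, since there $e(X,W\setminus X)\le3c_0|X|$. Hence Rule 2 removes at most $2\eta'|V|/c_0$ vertices in total. It follows that $O(\eta'|V|)$ vertices of $W_j$ have a neighbor in another part. As $W_j$ contains all $r_*$-flat vertices, taking $\eta'$ small proves Fact 1. ∎

## B Linear Equations on Square Complexes

We prove Fact 2. Write $n=|V|$. Let $P_i$ and $\partial_i$ refer to walks that use only $S_i$, so that $P=(P_1+P_2)/2$.

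### B.1 The Test and the Payoffs

Take $\kappa$ from Lemma 9. Let $A$ and $B$ be the sets of walks of length $t_0$ over $S_1$ and $S_2$. Each has size $\Delta=24^{t_0}$. Choose $t_0$ so large that $(1-\gamma)^{t_0}\le\kappa/32$ and Lemma 9 provides codes $C_A\subseteq\mathbb F_2^A$ and $C_B\subseteq\mathbb F_2^B$. Put
$$\mathcal C=C_A\otimes C_B,\qquad\alpha=\kappa/64,\qquad\delta_0=\alpha/(16\Delta).$$

The *corners* over $v$ are the triples $(v,i,j)$ with $i,j\in\{0,1\}$. For $a\in A$, an *$a$-edge* joins $(v,0,j)$ to $(va,1,j)$. For $b\in B$, a *$b$-edge* joins $(v,i,0)$ to $(vb,i,1)$. Write $u^a$ and $u^b$ for the corresponding neighbors of a corner $u$. If $u$ lies over a $4t_0$-flat vertex, then $u^{ab}=u^{ba}$, and the four corners form a *square* with index $(a,b)$.

For a matrix $X\in\mathbb F_2^{A\times B}$, let $X|_e$ be its row $a$ if $e$ is an $a$-edge, and its column $b$ if $e$ is a $b$-edge. The code $C_e$ is $C_B$ in the first case and $C_A$ in the second.

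The input gives each corner a matrix $z(u)$. A labeling gives each corner a matrix $x(u)$ and each vertex one extra bit. The *equations* of an edge $e=uu'$ are
$$x(u)\in z(u)+\mathcal C,\qquad x(u')\in z(u')+\mathcal C,\qquad x(u)|_e=x(u')|_e.$$
They imply that $e$ is *well formed*, meaning that $z(u)|_e+z(u')|_e\in C_e$. A vertex passes the test if the equations of all edges at its corners hold.

Let $\varphi_0=\delta_0-\mathbf 1[\text{the test fails}]$. Let $X$ be the set of vertices whose extra bit is $1$, and for $i=1,2$ put
$$\varphi_i=1_X\cdot(\gamma P-P_i)1_{V\setminus X}.$$
The mean of $\varphi_i$ is $(\gamma\,\partial X-\partial_iX)/n$.

### B.2 Expansion in the Presence of Defects

Suppose that for $i=1,2$ the set $K_i$ is a $\gamma$-expander for $P_i$ with $|K_i|\ge n/2$. Let $V_0$ be the set of $4t_0$-flat vertices whose $t_0$-balls lie in $K_1\cap K_2$.

On functions supported in $V_0$, the operator $P_i^{t_0}$ agrees with $(I-L_{K_i})^{t_0}$, where $L_{K_i}$ is formed from $P_i$. So for $f,f'$ supported in $V_0$,
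$$\langle f',P_i^{t_0}f\rangle\le\frac\kappa{32}\|f\|\|f'\|+\frac2n\|f\|_1\|f'\|_1.$$
Sum over the four kinds of corners. For any $f\ge0$ supported on at most $\alpha n$ corners over $V_0$, we get
$$\sum_uf(u)\sum_{u'\sim u}f(u')\le\frac{\kappa\Delta}8\|f\|^2,\tag{7}$$
where neighbors are counted with multiplicity.

Now declare some corners over $V_0$ *live* and all others *dead*. Assume that each live corner has at most $\kappa\Delta/4$ edges to dead corners. An edge or square is live if all its corners are.

A *cochain* $c$ assigns a word $c_e\in C_e$ to each live edge. A *move* picks a live corner and a matrix $W\in\mathcal C$, and adds $W|_e$ to each live edge $e$ at that corner. Let $\|c\|$ be the least number of nonzero edges reachable by moves. This quantity is subadditive.

Each edge of a square contributes one bit to it: entry $b$ of the word on an $a$-edge, and entry $a$ of the word on a $b$-edge. Let $\operatorname{odd}(c)$ be the set of live squares whose four bits sum to $1$. Moves preserve this set.

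**Lemma 6.** *If $\|c\|\le\alpha n/2$, then $\|c\|\le16|\operatorname{odd}(c)|/\kappa$. The same holds with both codes replaced by their duals.*

*Proof.* Assume that $c$ attains the minimum, and let $d(u)$ be the number of nonzero edges at a live corner $u$. Let $X$ have as its rows the words on the $a$-edges at $u$, and let $Y$ have as its columns the words on the $b$-edges. Use zero for edges that are not live. By Lemma 9 and minimality, $X+Y$ has at least $\kappa\Delta\,d(u)$ nonzero entries.

These entries lie in the $d(u)$ lines that come from nonzero edges. In such a row $a$, the corner $u^a$ is live, so at most $\kappa\Delta/2$ values of $b$ have $u^b$ or $u^{ab}$ dead. The same holds for columns. Therefore at least $\kappa\Delta\,d(u)/2$ nonzero entries belong to live squares.

Each such square is odd, or has a nonzero $b$-edge at $u^a$, or has a nonzero $a$-edge at $u^b$. If $o(u)$ counts the odd squares at $u$, then
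$$\frac{\kappa\Delta}2\,d(u)\le o(u)+\sum_{u'\sim u}d(u').$$
Multiply by $d(u)\le2\Delta$ and sum over $u$. The support of $d$ has size at most $\alpha n$, so (7) gives $\frac38\kappa\Delta\|d\|^2\le8\Delta|\operatorname{odd}(c)|$. Finally, $2\|c\|=\sum_ud(u)\le\|d\|^2$. ∎

**Corollary 1.** *Suppose that all live edges are well formed and that some labeling fails the test at no more than $\delta_0n$ vertices. Then the equations of the live edges have an exact solution.*

*Proof.* Wherever $x(u)\notin z(u)+\mathcal C$, replace $x(u)$ by $z(u)$. This does not affect edges at passing vertices. Then $c_{uu'}=(x(u)+x(u'))|_{uu'}$ is a cochain with no odd squares and at most $8\Delta\delta_0n=\alpha n/2$ nonzero edges. By Lemma 6, moves reduce it to zero. Adding the matrices of these moves to $x$ gives a solution. ∎

### B.3 The Algorithm

*Proof of Fact 2(a).* Fix a small $\beta\le\frac13$. Then take $\eta,\zeta\le\gamma^2\beta/8$ with $\zeta\le\delta_0$, and take $r_0$ at least $4t_0$ and at least the radius that Fact 1 gives for the factors. Apply Fact 1 separately to $S_1$ and to $S_2$.

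Suppose that for some $i$ every part has size less than $(1-\beta)n$. Then some union $X$ of parts has $\beta n\le|X|\le(1-\beta)n$: take one part of size at least $\beta n$ if there is one, and otherwise add parts until the size reaches $\beta n$. We have $\partial_iX\le(\eta+\zeta)n$. Since the whole graph expands, $\partial X\ge\gamma\beta n/2$. So $X$ gives $\varphi_i$ mean at least $\gamma^2\beta/4$.

Otherwise there are parts $K_1,K_2$ of size at least $(1-\beta)n$, and Section B.2 applies. Let $D_0$ be the set of corners that lie over $V\setminus V_0$ or meet an edge that is not well formed. Then $|D_0|\le4(2\beta|B_{t_0}|+\zeta)n$. Kill these corners. Then repeatedly kill any corner with more than $\kappa\Delta/4$ edges to dead corners.

Let $D_1$ be the set killed so far in the second phase. While $|D_1|\le\alpha n$, counting edges and using (7) gives
$$\frac{\kappa\Delta}4|D_1|\le2\Delta|D_0|+\frac{\kappa\Delta}{16}|D_1|,\qquad\text{so}\qquad|D_1|\le\frac{11|D_0|}\kappa.$$
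For small $\beta$ we have $12|D_0|/\kappa\le\alpha n$. Then the next kill keeps $|D_1|\le\alpha n$, so the bound persists. (If $D_0$ is empty, nothing is killed.) At most $12|D_0|/\kappa$ corners die in total.

By Corollary 1, the equations of the live edges are solvable. They are affine over $\mathbb F_2$, so Gaussian elimination finds a solution. It fails the test at no more than $12(2\Delta+1)|D_0|/\kappa$ vertices, which is at most $\delta_0n/2$ for small $\beta$. Take $\delta=\min(\delta_0/2,\gamma^2\beta/4)$. ∎

### B.4 The Gap Instances

*Proof of Fact 2(b).* Let $V=\mathrm{SL}_3(\mathbb F)$ for a large prime field $\mathbb F$, with $v\cdot(g_1,g_2)=g_1^{-1}vg_2$. Each factor acts transitively. By Lemma 7, $V$ is a $\gamma$-expander for $P_1$ and $P_2$, and hence for $P$. Therefore
$$\partial_iX\ge\gamma|X|(1-|X|/n)\ge\gamma\,\partial X,$$
so $\varphi_1$ and $\varphi_2$ have mean at most $0$. Section B.2 applies with all corners live.

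*Choosing the input.* Inputs modulo $\mathcal C$ form a space of dimension $4n\cdot\frac{13}{16}\Delta^2$. Requiring every edge to be well formed imposes at most $2n\Delta(\frac14\Delta+\frac34\Delta)$ linear conditions. This leaves dimension at least $\frac54n\Delta^2$.

An exact solution is determined by one bit for each of the $n\Delta^2$ squares, and it determines $z$ modulo $\mathcal C$. So some well-formed $z$ has no exact solution. Fix it. By Corollary 1, every labeling gives $\varphi_0$ negative mean.

*The pseudo-expectation.* We follow the construction of [G01, S08]. Take one bit $\xi$ for each square, and let entry $(a,b)$ of $x(u)$ be the bit of the square with index $(a,b)$ at $u$. The remaining equations say that
$$\langle c_e,x(u)|_e\rangle=\langle c_e,z(u)|_e\rangle$$
for every edge $e$, endpoint $u$, and word $c_e\in C_e^\perp$. Neither side depends on the endpoint, because $z$ is well formed.

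Summing over the edges of a cochain $c$ for the dual codes gives an equation $\xi(\operatorname{odd}(c))=z(c)$. Here $\xi(E)$ is the sum of the bits in $E$, and $z(c)$ is linear in $c$. A move by $W$ at $u$ adds $\langle W,z(u)\rangle$ to $z(c)$ twice, so $z(c)$ is invariant under moves.

Let $D=\kappa\alpha n/64$. Call a set $E$ of at most $D$ squares *forced* if $E=\operatorname{odd}(c)$ for some dual cochain with $\|c\|\le\alpha n/4$. Suppose $E,E'$ are forced by $c,c'$ and $|E\triangle E'|\le D$. Lemma 6 gives
$$\|c+c'\|\le16|E\triangle E'|/\kappa\le\alpha n/4.$$
So $E\triangle E'$ is forced by $c+c'$. If $E=E'$, then $\|c+c'\|=0$ and hence $z(c)=z(c')$.

We may therefore define $\widetilde{\mathbb E}(-1)^{\xi(E)}=(-1)^{z(c)}$ for forced $E$, and $0$ for other $E$. On sets of size at most $D/2$, the relation "$E\triangle E'$ is forced" is an equivalence, and the signs multiply. The moment matrix is thus block diagonal with positive semidefinite blocks of rank one. For large $n$, each equation on a single edge is forced with the right sign. So $\widetilde{\mathbb E}$ satisfies every test. ∎

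## C 2-Local Terms and Qubits

We prove Theorem 2. Start from Proposition 1 with $\varepsilon=\frac14$. In each setting we construct couples $(p',q')$, with $0\preceq p'\preceq I$ and $q'$ diagonal, and a constant $c_1$ such that:

- **(i)** for every placement, a polynomial-time algorithm finds a basis state with $H_{q'}$-energy at least $\frac34-c_1(1-\lambda_{\max}(H_{p'}))$;
- **(ii)** there are placements on $O(n)$ sites with $\lambda_{\max}(H_{q'})\le\frac14$ and a pseudo-state of degree $\Omega(n)$ whose $H_{p'}$-energy is $1$.

For a large constant $c_2$, the couples
$$h_1=(c_2+\tfrac34)I-c_1(I-p'),\qquad h_0=\tfrac12(c_2I+q')$$
satisfy $0\preceq h_0\preceq h_1$. Merge them as in Lemma 5, with error $\frac18$. Then (i) gives a $\frac12$-approximation, and (ii) gives integrality gap at most $(c_2+\frac12)/(2c_2+\frac32)<\frac12$. Section C.3 shows how to merge without losing 2-locality.

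### C.1 Qubits

Encode a qudit of dimension $d$ in a *block* of $2d$ qubits. For $1\le i\le d$, send $|i\rangle$ to the uniform superposition of the strings of weight $2i-1$. Let $p'$ be the encoded $p_\tau$, extended by zero outside the code space. Let $q'$ be $q_\tau$ evaluated on the values read from the Hamming weights of the blocks, with even weights read as $1$. Property (ii) is inherited.

Two distinct intersecting blocks cannot both be in the code space. Indeed, a common vector would be symmetric on their union. Its support would then contain all strings of some fixed weight on the union. One of these strings has even weight on the first block, which is impossible. There are finitely many overlap patterns, so for some $c>0$ the two code projectors never both have expectation above $1-c$.

Let $\lambda_{\max}(H_{p'})=1-\eta$. Say that two terms *conflict* if they use distinct intersecting blocks. In a top eigenvector, the terms with expectation at most $1-c$ have weight at most $\eta/c$, and they cover all conflicts. The 2-approximation for weighted vertex cover removes all conflicts at a cost of at most $2\eta/c$.

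What remains is an encoded qudit placement with $\lambda_{\max}(H_p)\ge1-O(\eta)$. Run Algorithm 1 and write on each block a string of the right weight. This gives (i).

### C.2 Two-Local Couples

Let $k=|B_R|$. Each site has separate *hub* registers and *leaf* registers, so we treat hubs and leaves as disjoint sets of *nodes*. A couple is indexed by a position $g\in B_R$ and an input pattern $\sigma:B_R\to\Sigma$. A placed couple is a *link* from a hub to a leaf, and we merge identical links. The intended meaning is that the hub is a patch and the leaf is its vertex at position $g$.

The operator $p'$ is the average of the following projectors.

- **(P1)** A diagonal check. The hub stores $\sigma$ and a table of labels $B_R\to\Xi$ that passes the test at all positions in $B_T$. The leaf stores $\sigma(g)$ and entry $g$ of that table.
- **(P2)** Each node has a qubit for each element of the image of $B_R$ in $\Lambda$. The link projects the two qubits indexed by the image of $g$ onto the singlet.
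- **(P3)** For each free generator $s$ and each $h$ with $h,hs\in B_R$, each node has two registers of dimension $4$, numbered $1$ and $2$. Links at positions $hs$, $h$, $1$, $s$ project the (hub, leaf) registers $(1,2)$, $(1,1)$, $(2,1)$, $(2,2)$ respectively onto the antisymmetric subspace.

The value $q_\tau$ depends only on the input pattern of $\tau$ and on the table of guesses and layer labels at its positions. Call this function $q_\sigma$. Each hub stores such a table and each leaf stores one entry. Each node $o$ also stores a vector $f_o\in\{\pm1\}^{B_R}$, with average $\bar f_o$. For a link from $u$ to $v$, put
$$q'=q_\sigma(\text{table of }u)-k\cdot\mathbf 1[\text{its entry }g\text{ differs from the entry of }v]+c_1\sum_{o\in\{u,v\}}\big(f_o(g)-\bar f_o\big).$$

Let $w(o,g)$ be the weight of the links at $o$ with position $g$, and $w(o)=\sum_gw(o,g)$. The best choice of the $f_o$ is easy to find, and it contributes $c_1\iota$ to $H_{q'}$, where
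$$\iota=\sum_{o,g}|w(o,g)-w(o)/k|.$$

*Proof of (ii).* For a graph from Fact 2(b), link hub $u$ to leaf $ug$ for all $u$ and $g$, with uniform weights and the true input patterns. Then $\iota=0$. A hub whose table disagrees with one of its leaves earns at most $0$ on average over its links. Hence $\lambda_{\max}(H_{q'})\le\lambda_{\max}(H_q)\le\frac14$.

The singlets in (P2) are disjoint. The constraints (P3) form disjoint 4-cycles of registers, through hub $u$, leaf $uh$, hub $uh$ and leaf $uhs$. The totally antisymmetric state on each cycle satisfies them. The labeling $x(\xi)$ satisfies (P1) in pseudo-expectation. ∎

*Proof of (i).* Let $\eta=1-\lambda_{\max}(H_{p'})+\iota$. The implied constants below do not depend on $c_1$. Fix a top eigenvector of $H_{p'}$ whose classical registers are in a basis state. Call a link *clean* if each of its projectors has expectation above $1-c$. Unclean links have weight $O(\eta)$.

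Two singlets sharing exactly one qubit have no common vector. Neither do four antisymmetric projectors along a path of five distinct registers, because $\bigwedge^5\mathbb C^4=0$. Choose the constant $c>0$ so small that neither configuration can consist of clean links. Then clean links at one node whose positions have the same image in $\Lambda$ share their other endpoint.

Call a node $o$ *typical* if its contribution to $\iota$ and the weight of its unclean links are both less than $w(o)/(4k)$. Atypical nodes have total weight $O(\eta)$. By (P1) and (P2), a typical node has exactly one clean link in each position. That link has weight above $w(o)/(2k)$, so it is the heaviest in its position.

It follows that the typical nodes joined by a clean link to a set $X$ of nodes have weight at most $2k\sum_{o\in X}w(o)$. Call a hub *good* if all nodes within two clean links of it are typical. Good hubs have total weight $1-O(\eta)$.

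Define a graph on the leaves as follows. For a free generator $s$, obtain $vs$ by following the clean link at position $1$ from $v$ to a hub, and then the clean link at position $s$. These maps are partial injections, and we complete them. Take inputs and labels from the registers of (P1).

For a good hub $u$, let $\tau_u(g)$ be its clean neighbor at position $g$. If $\tau_u(h)s\ne\tau_u(hs)$, then (P3) gives a clean path of five distinct registers, which is excluded. So $\tau_u$ is a patch of this graph. It is flat by (P2) and accepted by (P1).

The algorithm forms a candidate patch for each hub from its heaviest link in each position, taking the input pattern from the one in position $1$. It keeps the candidates that are flat patches, with weights proportional to $w(u)$. These include $\tau_u$ for every good hub, so $\operatorname{val}\ge1-O(\eta)$. It runs Algorithm 1, writes the result on the leaves, copies it into the hub tables, and chooses the $f_o$ optimally.

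The clean links of a good hub $u$ earn $q_{\tau_u}$ from the first two summands of $q'$. All other links have weight $O(\eta)$. The energy is therefore at least $\frac34-O(\eta)+c_1\iota$. Take $c_1$ larger than the implied constant. ∎

### C.3 Merging Without Raising the Locality

Take the clause–variable game of the formula in Lemma 8(b), and repeat it $\ell$ times in parallel. The result is a bipartite 2-CSP of polynomial size, with bounded alphabets and degree at most some constant $D$. By [R98], its value is at most any given $\varepsilon'>0$ once $\ell$ is large. Labels that depend on $O(1)$ variables of the formula satisfy it under a pseudo-expectation of degree $\Omega(n)$. Properly color its edges with $D$ colors.

A new site consists of a label register and $D$ copies of an old site. For every couple, color $i$, and diagonal projector $\chi$ on two labels, include the 2-local term
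$$\chi\otimes h_1+(I-\chi)\otimes h_0,$$
where $h_0,h_1$ act on the $i$th copies. Every instance lies between $H_0$ and $H_1$ for a placement on the copies, so the algorithm still applies.

For the gap instance, the sites are the pairs (hub, left vertex) and (leaf, right vertex). Draw a link $uv$ from (ii) and an edge $ab$ of the game. Place a term on $(u,a),(v,b)$, using the couple of the link and the color and constraint of the edge.

Since the coloring is proper, $H_0$ and $H_1$ are averages of disjoint copies of the placement in (ii). For each fixed link, the projectors $\chi$ form a copy of the game. Hence $H\preceq H_0+O(\varepsilon')I$. The product pseudo-state has energy $c_2+\frac34$, and its degree $\Omega(n)$ is a fixed power of the number of sites. This completes the proof of Theorem 2. ∎

## D Uncomputability

*Proof of Theorem 3.* Take the rule, radius $r_0$ and constant $\gamma_{\mathcal M}$ of Lemma 10. Add one free generator that the rule ignores. Let $1/\theta$ be a large power of two, and let $T,N,\ell$ be large.

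Sites carry the registers $(v,s)$, a guess of density $\theta$, and a bit. Consider each patch $\tau$ of radius $T+r_0$ that the rule accepts at all positions in $B_T$, and each conjunction $\chi$ of $\ell$ clauses on the bits of $3\ell$ further sites. Include the term
$$\theta I+q_\tau+(I-q_\tau)\,\Pi_\tau\,\chi,\qquad\text{where now}\quad q_\tau=\Pr_{g\in\mathcal W}[g\in Z(\tau(g))].$$

*Suppose $\mathcal M$ does not halt.* Let $Y$ be a set of accepted vertices in any graph. Completing $Y$ and using (1) gives $\gamma_{\mathcal M}|Y|\le b_{r_0}\partial Y$. By (2), every $m\ge0$ supported on accepted vertices satisfies
$$\|m\|_1\le(b_{r_0}/\gamma_{\mathcal M})\|\nabla m\|.\tag{8}$$

For an instance, let $w_\tau$ be the total weight of the terms with patch $\tau$. Put $q(Z)=\sum w_\tau q_\tau(Z)$ and $Q=\max_Zq(Z)$. Optimizing each guess separately gives a basis state of energy at least $\theta+Q$.

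By Lemma 1, there are guesses $Z$ and a graph $G$ with
$$\lambda_{\max}(H)\le\theta+q(Z)+\sum_{\tau\text{ a patch of }G}w_\tau\big(1-q_\tau(Z)\big)+\frac1N.$$
Apply Lemma 3 with density $\theta^2$ to the weights of the patches of $G$, obtaining $Z^*$ and $m$. Then $\|m\|_1=\sum_{\tau\text{ a patch of }G}w_\tau(1-q_\tau(Z^*))$. Comparing patch by patch, the two middle terms above sum to at most $q(Z\cup Z^*)+\|m\|_1$.

The function $q$ is linear in the indicators of the guesses, with nonnegative coefficients, and $Z\cup Z^*$ has density at most $\theta(1+\theta)$. So $q(Z\cup Z^*)\le(1+\theta)Q$. By (8) and Lemma 3, we can compute $T$ and $N$ with $\|m\|_1+1/N\le\theta^2$. Therefore $\lambda_{\max}(H)\le(1+\theta)(\theta+Q)$, which proves the first claim for $\theta\le\varepsilon$.

*Suppose $\mathcal M$ halts.* Take two copies of a graph in which every vertex is accepted, and let the added generator swap them. Given a formula of value $s$, form the instance that uses a uniform patch of this graph and an independent uniform clause from each of $\ell$ copies of the formula.

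All guesses have $q(Z)=\theta$, and one state satisfies every $\Pi_\tau$. Hence
$$s^\ell\le\lambda_{\max}(H)\le2\theta+s^\ell.$$
NP-hardness follows from Lemma 8(a), once $2\theta+s_0^\ell\le\varepsilon$.

Finally, each $\Pi_\tau$ has a factor $\Phi_{ab}$ joining two different sites. Such a factor has expectation at most $1/N$ in a product state. So product states have energy at most $2\theta+1/N\le\varepsilon$, even when $s=1$. ∎

## E Relevant Results from Previous Work

**Lemma 7** (see [BHV08]). *The group $\mathrm{SL}_3(\mathbb Z)$ and its square have property (T). For a group with property (T) and a finite generating set, there is $\gamma_0\in(0,1]$ such that $P$ has spectrum in $[0,1-\gamma_0]\cup\{1\}$ in every unitary representation.*

The *value* of a formula is the largest fraction of its clauses that can be satisfied.

**Lemma 8.** *There are constants $s_0<1$ and $d_0$ such that the following hold for 3CNF formulas with three distinct variables per clause and each variable in at most $d_0$ clauses.*

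*(a) [F98] It is NP-hard to distinguish value $1$ from value at most $s_0$.*

*(b) [G01, S08] For every large $n$, some such formula on $n$ variables has value at most $s_0$, while a pseudo-expectation of degree $\Omega(n)$ satisfies all its clauses.*

The lower bound in (b) is proved for random formulas of large constant density. Deleting the small fraction of clauses that contain a variable of high degree gives the form above.

**Lemma 9** ([KP22, Theorem 1 and Lemma 1]; also [DHLV23]). *There is $\kappa\in(0,1]$ such that, for every large $\Delta$ divisible by $4$, there are binary linear codes $C_A,C_B$ of length $\Delta$ and dimensions $\Delta/4$ and $3\Delta/4$ with the following property. If all rows of $X$ lie in $C_B$ and all columns of $Y$ lie in $C_A$, then some $W\in C_A\otimes C_B$ satisfies*
$$\kappa\Delta\big(\#\text{nonzero rows of }(X+W)+\#\text{nonzero columns of }(Y+W)\big)\le\#\text{nonzero entries of }(X+Y).$$
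*The pair $(C_A^\perp,C_B^\perp)$ has the same property.*

**Lemma 10** ([BCLV24, Theorems 7.3 and 7.4] and [BCV25]). *From a Turing machine $\mathcal M$ one can compute a free group, a radius $r_0$, a rational $\gamma_{\mathcal M}>0$, and a rule that accepts or rejects a vertex $v$ according to the set $\{g\in B_{r_0}:vg=v\}$, with the following properties. If $\mathcal M$ halts, some nonempty finite graph has all its vertices accepted. Otherwise, every finite graph has at least a $\gamma_{\mathcal M}$ fraction of its vertices rejected.*

The rule is the conjunction of the challenges in the subgroup test that these works associate with $\mathcal M$.
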